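# Certifying True Classifier Performance with Few Verified Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Performance measured on positive-unlabeled data can be converted to true performance once the class prior and the noise level are known. These quantities cannot be certified from such data alone. We determine, up to constant factors, what can be certified when $m$ of the $n$ test labels may be verified adaptively. Our confidence sets are valid without any identifiability assumption, and our lower bounds hold at each individual distribution. For two classes, the verified labels are worth $N$ fully labeled examples, where $N$ is the smaller of $m^2$ and the depth in the ranking at which the $m$-th example of the wrong class is expected. For any number of classes with class-conditional noise, we identify the shape of the optimal confidence set and attain it in $O(\log\log m)$ rounds. A dichotomy follows: matching the accuracy of a fully labeled test set takes either $\Theta(\sqrt n)$ or $\Theta(n)$ verified labels, and an explicit linear condition decides which.

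## 1 Introduction

A classifier is often tested against labels that are known to be imperfect. In positive-unlabeled learning, the unlabeled set hides a fraction $\alpha$ of positives, and only a fraction $\beta$ of the labeled set may be truly positive. Jain, White, and Radivojac (2017) showed how to remove the resulting bias from ROC and precision-recall curves. For the area under the ROC curve, their formula, also found by Menon et al. (2015), reads

$$\mathrm{AUC}-\tfrac12=\frac{\mathrm{AUC}^{pu}-\tfrac12}{\beta-\alpha}.$$

The correction is only as good as the values of $\alpha$ and $\beta$. On their Bank data with clean positives, the error in AUC was 0.042 without correction, 0.007 with the true values, and 0.115 with estimated values. More data cannot remove this risk. The proportions are identified only under an assumption such as irreducibility, and no distribution-free method bounds them nontrivially from both sides (Blanchard, Lee, and Scott 2010). A mediocre classifier with good labels looks like a good classifier with bad labels.

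An investigator who needs a guarantee must therefore verify some labels, for example by an assay or an expert review. Existing methods turn $m$ verified labels into an error of order $m^{-1/2}$, the same order as if the positive-unlabeled data had been discarded. It is natural to ask whether the two sources together can do substantially better than either.

This paper shows that they can, and determines by how much. The error can fall as fast as $1/m$, even when the classes overlap heavily. Irreducibility is no longer needed for validity. When it holds, the intervals become shorter on their own. We first solve the positive-unlabeled problem with a protocol that uses only a ranking. We then solve the problem for any number of classes, where the gain can occur even if no example has a certain class. In both cases the lower bounds apply even to protocols designed for the true distribution.

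## 2 Problem formulation

Let $(X_i,Y_i,S_i)$, $i\le n$, be independent copies of an input $X$, its true class $Y$ and its recorded label $S$. Both $Y$ and $S$ take $K$ values. A *model* is any distribution for which

$$\Pr(S=s\mid X,Y=y)=T_{sy} \tag{1}$$

with an invertible matrix $T$. Let $p(x)$ and $q(x)$ be the vectors of conditional probabilities of $Y$ and $S$. Let $W=T^{-1}$ have rows $w_y$. Then $q=Tp$ and $p_y=\langle w_y,q\rangle$. Thus $W$ converts the observed confusion matrix of any classifier into the true one.

The positive-unlabeled setting is $K=2$, with $S=1$ meaning "labeled". Write

$$\ell=\Pr(S=1\mid Y=0),\qquad u=\Pr(S=1\mid Y=1),\qquad c=\Pr(S=1),$$

where $0\le\ell<c<u<1$. The positives are *clean* if $\ell=0$ and *noisy* otherwise. We have $\alpha=\Pr(Y=1\mid S=0)$ and $\beta=\Pr(Y=1\mid S=1)$. By Bayes' rule, the conversion formula becomes

$$\mathrm{AUC}=\tfrac12+\big(\mathrm{AUC}^{pu}-\tfrac12\big)\,c(1-c)\Big(\frac1{c-\ell}+\frac1{u-c}\Big). \tag{2}$$

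A *protocol* sees all pairs $(X_i,S_i)$ and reveals at most $m$ of the $Y_i$, chosen adaptively and possibly at random. It outputs a confidence set for $T$ or for a performance measure. It is *honest* if this set contains the truth with probability at least 0.95 under **every** model. Classifiers and scores are fixed before the test data are drawn.

We measure the size of the confidence set at *regular* models. Let $|\cdot|_2$ denote the Euclidean or Frobenius norm. For a fixed $\kappa$, a model is regular if $|W|_2\le\kappa$ and all class probabilities and nonzero entries of $T$ are at least $1/\kappa$. Nothing else is assumed about $X$ or $p$.

The letter $C$ denotes constants depending only on $K$ and $\kappa$, and we assume $C\le m\le n$. We put $\delta=10^{-3}K^{-2}$. Other confidence levels change only the constants.

## 3 Methods

We use two elementary tools. First, given the mean $\hat z$ of $k$ independent Bernoulli($z$) variables, the *interval for* $z$ is

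$$\{z'\in[0,1]:\ \delta k(\hat z-z')^2\le z'\}.$$

It is $[0,1]$ if $k=0$. By Chebyshev's inequality it contains $z$ with probability at least $1-\delta$. In that case each of its points satisfies $|\sqrt{z'}-\sqrt z|\le(\delta k)^{-1/2}$, so

$$|z'-z|\le C\big(\sqrt{z/k}+1/k\big). \tag{3}$$

Second, we bound what any protocol can learn. Its *transcript* consists of everything it observes, including its own random choices.

**Lemma 1.** *Let $P$ be regular, with $K=2$ or with all entries of $T$ positive. Let $P'$ be a model with the same law of $X$ and the same zero entries in its matrix $T'$. The Kullback–Leibler divergence between the two laws of the transcript is at most*

$$n\,\mathbb E\,\mathrm{KL}(q\|q')+\kappa m\Big[\sup_x\mathrm{KL}(p\|p')+\max_y\mathrm{KL}(T_{\cdot y}\|T'_{\cdot y})\Big].$$

*Proof.* Apply the chain rule. The pairs $(X_i,S_i)$ contribute the first term. Given these pairs, the $Y_i$ are independent. Each new verification therefore contributes the divergence $k(x,s)$ between the two laws of $Y$ given $(x,s)$.

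The divergence between the laws of $(Y,S)$ given $x$ is at least $q_s(x)k(x,s)$ and at most the bracket. If row $s$ of $T$ is positive, then $q_s(x)\ge1/\kappa$. Otherwise $K=2$ and $s$ determines $Y$ under both models, so $k(x,s)=0$. ∎

### 3.1 The case of clean or noisy positive data

Fix a real-valued score, such as that of a classifier trained to separate labeled from unlabeled data. Break ties with a uniform variable included in $X$. A *top set* consists of all inputs above a score threshold, and a *bottom set* of all inputs below one.

Let $t_1$ be the largest probability of a top set $A$ with $\Pr(X\in A,Y=0)\le m/n$. Thus $nt_1$ is the depth at which $m$ negatives are expected to have appeared. Define $t_0$ in the same way from bottom sets and positives. Put

$$N_y=\min(m^2,nt_y),\qquad N=\begin{cases}N_1&\text{for clean positives,}\\ \min(N_0,N_1)&\text{for noisy positives.}\end{cases}$$

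Since $t_y\ge m/n$, we have $m\le N\le n$.

The idea is that a nearly pure top set reveals $u$, and a small impurity can be measured very accurately with few labels. The protocol must find a suitable depth without knowing $t_1$.

**Protocol A.** Split the sample into five blocks of size $\lfloor n/5\rfloor$, and let $j=\lfloor m/5\rfloor$.

1. Verify $j$ examples of the first block and form intervals for $\ell$ and $u$.
2. Take $r=\lfloor\delta n/m\rfloor$ examples of the second block. Verify them in decreasing order of score until a negative appears or $j$ have been verified. Let $A$ be the top set ending at that example. If the list runs out first, let $A$ be the whole space.
3. Use the third-block examples in $A$ to form an interval for $\pi=\Pr(S=1\mid A)$. Verify the first $j$ of them, or all if there are fewer. Form an interval for $z=\Pr(Y=0\mid A)$.
4. Keep the pairs $(\ell',u')$ from Step 1 for which $u'(1-z')+\ell'z'$ lies in the interval for $\pi$, for some $z'$ in the interval for $z$.
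5. Restrict the pairs further by repeating Steps 2–4 from the bottom on the last two blocks, with the classes exchanged.

To obtain an interval for the AUC of any classifier, take the range of (2) over the surviving pairs and over Chebyshev intervals for $c$ and $\mathrm{AUC}^{pu}$. Intersect it with $[0,1]$.

**Theorem 1.** *Protocol A and its AUC interval are honest. At every regular model the following hold.*

*(a) With probability at least 0.95, the confidence set for $T$ and the AUC interval have diameter at most $C/\sqrt N$.*

*(b) Suppose $p_1(x)$ is a nondecreasing function of the score. Then every honest confidence set for $T$ has diameter at least $1/(C\sqrt N)$ with probability at least 0.85. The same holds for every honest AUC interval if $\mathrm{AUC}\ge\frac12+1/\kappa$ and $N\le n/C$.*

The hypothesis in (b) holds for an optimal labeled-versus-unlabeled classifier. It also holds for any score with a concave ROC curve, if $X$ is taken to be that score.

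*Proof.* By (1), $\pi=u(1-z)+\ell z$. The set $A$ is independent of the third block, so each interval covers with probability at least $1-\delta$. This proves honesty.

(a) Let $\tau$ be the probability of $A$. We first show that, outside an event of probability $12\delta$,

$$n\tau\ge N_1\qquad\text{and}\qquad \tau z\le Cm/n. \tag{4}$$

If the first inequality fails, the top set of probability $N_1/n$ contains either a negative among the $r$ examples or $j$ of those examples. The expected counts are at most $rm/n\le\delta$ and $rm^2/n\le\delta m$, respectively. Markov's inequality bounds the failure probability by $11\delta$.

If $\tau z>\mu$, the smallest top set with negative mass $\mu$ contains no negative among the $r$ examples. This has probability at most $e^{-\mu r}$. For $r\ge1$ we have $r\ge\delta n/(2m)$, so $\mu=Cm/n$ suffices. For $r=0$ we have $m/n>\delta$, and the second inequality is trivial.

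Since $n\tau\ge m\ge C$, the third block has at least $n\tau/20$ examples in $A$, except with probability $\delta$. By (3) and (4), both intervals in Step 3 then have length at most

$$C\big((n\tau)^{-1/2}+\sqrt{z/m}+1/m\big)\le C/\sqrt{N_1}.$$

Every surviving pair therefore satisfies

$$|(1-z)(u'-u)+z(\ell'-\ell)|\le C/\sqrt{N_1}.$$

Except with probability $\delta$, Step 1 sees at least $m/C$ examples of each class. It then gives $|u'-u|+|\ell'-\ell|\le C/\sqrt m$. Using $z\le\sqrt z$ and (4), we obtain

$$|u'-u|\le C/\sqrt{N_1}+Cz/\sqrt m\le C/\sqrt{N_1}.$$

Symmetrically, $|\ell'-\ell|\le C/\sqrt{N_0}$. For clean positives, Step 1 and (3) already give $\ell'\le C/m\le C/\sqrt{N_1}$.

Regularity keeps $c-\ell$ and $u-c$ above $1/C$, so (2) is Lipschitz near the true values. The intervals for $c$ and $\mathrm{AUC}^{pu}$ have length at most $C/\sqrt n$, except with probability $\delta$. This proves the AUC bound. All exceptional events together have probability below 0.05.

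(b) Let $b=\xi/\sqrt{N_1}$ for a small constant $\xi$. If $N_1<m^2$, let $A$ be the top set of probability $t_1$. Otherwise let $A$ be empty. Keep the law of $X$ and define $P'$ by

$$\ell'=\ell,\qquad u'=\ell+\frac{u-\ell}{1-b},\qquad p_1'=\begin{cases}p_1&\text{on }A,\\(1-b)p_1&\text{off }A.\end{cases}$$

Off $A$ we have $q'=q$. On $A$ both entries of $q$ change by a factor $1+O(b)$. Hence

$$n\,\mathbb E\,\mathrm{KL}(q\|q')\le Cn\Pr(A)b^2\le C\xi^2.$$

The columns of $T$ contribute a divergence of at most $Cb^2\le C\xi^2/m$.

It remains to compare $p$ and $p'$ off $A$. If $N_1=m^2$, their divergence is at most $-\log(1-b)\le2\xi/m$. Otherwise we may assume $t_1<1$, so the average of $p_0$ over $A$ is exactly $m/N_1$. By monotonicity, $p_0\ge m/N_1$ off $A$. Bounding KL by $\chi^2$ gives

$$\mathrm{KL}(p\|p')\le2b^2+b^2/p_0\le3\xi^2/m.$$

By Lemma 1 and Pinsker's inequality, the transcripts are within 0.02 in total variation for small $\xi$. Under $P$, an honest set thus contains the values for both models with probability at least 0.85. These values satisfy $u'-u\ge b/C$. For noisy positives, the symmetric construction moves $\ell$ by at least $1/(C\sqrt{N_0})$.

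For the AUC, use the end of the ranking that attains $N$. The derivatives of (2) in $u$ and $\ell$ have absolute value at least $1/C$. Meanwhile $c$ and $\mathrm{AUC}^{pu}$ move by at most $Cb\Pr(A)\le CbN/n$. When $N/n$ is small enough, the AUC therefore moves by at least $b/C$. ∎

The same verified labels serve all thresholds. Indeed,

$$\Pr(X\in A,Y=y)=\sum_sW_{ys}\Pr(X\in A,S=s),$$

so the Dvoretzky–Kiefer–Wolfowitz inequality certifies all true and false positive rates simultaneously to within $C/\sqrt N$.

### 3.2 The case of any number of classes

With more classes there is no single ranking to follow, and the informative inputs depend on the unknown $W$. Define

$$\sigma_y(x)=\sqrt{p_y(x)/m}+1/m,$$

$$B_y=\Big\{d\in\mathbb R^K:\ |d|_2\le m^{-1/2},\ \ n\,\mathbb E\big(|\langle d,q(X)\rangle|-\sigma_y(X)\big)_+^2\le1\Big\}.$$

Let $\mathcal D$ be the set of matrices whose rows satisfy $d_y\in B_y$ and $\sum_yd_y=0$. It is convex and symmetric.

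To interpret $B_y$, note that adding $d$ to $w_y$ moves $p_y(x)$ by $\langle d,q(x)\rangle$. A move below $\sigma_y(x)$ escapes $m$ verified labels, even if all are spent at $x$. Any excess must be hidden by changing $q$, which the recorded labels detect at scale $n^{-1/2}$. The next theorem shows that $\mathcal D$ is the optimal confidence set in every direction.

**Theorem 2.**

*(a) For each $K$ and $\kappa$ there is a protocol with $O(\log\log m)$ rounds that takes as input a score $\hat q$ with values in $\mathbb R^K$. It is honest for every $\hat q$. At every regular model with $\mathbb E|\hat q-q|_2^2\le\kappa/n$, with probability at least 0.95, every $T'$ in its output satisfies*

$$T'^{-1}-W\in C\,\mathcal D.$$

*(b) Consider a regular model with all entries of $T$ positive. For each $D\in\mathcal D$ there are matrices $T_\pm$ with $T_+^{-1}-T_-^{-1}=D/C$ such that every honest confidence set contains both with probability at least 0.85.*

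Taking $\hat q=q$ shows that the characterization is unconditional. In practice $\hat q$ is fitted on separate recorded labels, which costs no verification. If it is less accurate than (a) requires, one applies the theorem to a smaller $n\ge m$.

We need some notation for the protocol. For a positive vector $\sigma$, let $\|z\|_\sigma$ be the least $t$ such that

$$|z_i|\le t(\sigma_i+e_i)\ \text{ for all }i,\qquad\text{for some }e\ge0\text{ with }|e|_2\le1.$$

The unit ball is the sum of a box and a Euclidean ball. The dual norm is therefore

$$\|h\|^*_\sigma=\sum_i\sigma_i|h_i|+|h|_2.$$

Let $\hat Q$ be a matrix with $K$ columns and rank $r$. There are vectors $h^1,\dots,h^r$ of dual norm at most one, with $\hat Q^\top h^k$ linearly independent, such that

$$\|\hat Qd\|_\sigma\le K\max_k|\langle h^k,\hat Qd\rangle|\qquad\text{for all }d. \tag{5}$$

To see this, choose $r$ points of $\{\hat Q^\top h:\|h\|^*_\sigma\le1\}$ that span the largest volume. By Cramer's rule, every point of the set is a combination of them with coefficients in $[-1,1]$. We call the $h^k$ *probes* for $(\hat Q,\sigma)$.

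For a constant $\Gamma\ge1$ fixed in the proof, put

$$J=\lceil\log_2\log_2m\rceil,\qquad a_j=\Gamma\,2^{2^j+j+2},\qquad b_j=\delta m2^{-j}/4.$$

**Protocol B.**

1. Verify the first $\lfloor m/2\rfloor$ examples and form an interval for each entry of $T$. For each class, initialize a vector of estimates $\hat p=0$.
2. For $j=J,J-1,\dots,0$, let $I$ be the indices not yet verified, and let $\hat Q$ have rows $\hat q(X_i)$, $i\in I$. For each class $y$:
   - Set $\hat\sigma_i=\sqrt{\hat p_i/m}+a_j/m$ and choose probes for $(\hat Q,\hat\sigma)$.
   - For each probe $h$, draw independent indicators $V_i$ with means $v_i=\min(1,b_j|h_i|\hat\sigma_i)$. Verify the selected examples. Omitting terms with $h_i=0$, compute
   $$H=\sum_{i\in I}h_iV_i\mathbf 1\{Y_i=y\}/v_i.$$
   - If $j\ge1$, solve the equations $\langle h,\hat Q\hat w\rangle=H$, one per probe. Replace $\hat p$ by $\hat Q\hat w$ clipped to $[0,1]$.
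   - If $j=0$, compute for each probe the vector $G$ and the number $\hat\nu$ given by
   $$G_s=\sum_{i\in I}h_i\mathbf 1\{S_i=s\},\qquad \hat\nu=\sum_{i\in I}h_i^2V_i\mathbf 1\{Y_i=y\}/v_i^2.$$
3. Output all invertible stochastic $T'$ allowed by Step 1 whose inverse satisfies, for every class and every final probe,
$$|H-\langle w'_y,G\rangle|\le4\delta^{-2}\big(1+|w'_y|_2+\sqrt{\hat\nu}\big). \tag{6}$$

If the budget would be exceeded, the protocol stops and outputs all matrices.

*Proof of Theorem 2(a).* Step 2 requests at most $K^2\sum_jb_j\le K^2\delta m/2$ labels in expectation. The budget is thus exceeded with probability at most $K^2\delta$. Stopping cannot reduce coverage, so we analyze the protocol without it.

Condition on the inputs and fix a class $y$. Write $w=w_y$ and $p_i=p_y(X_i)$, and let $Q$ have rows $q(X_i)$, $i\in I$. Then $p=Qw$. At the start of a round, the protocol has looked at neither $Y_i$ nor $S_i$ for $i\in I$. Given the past, we therefore have

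$$\mathbb EH=\langle h,p\rangle,\qquad \operatorname{Var}H\le\nu:=\sum_ih_i^2p_i/v_i.$$

*Honesty.* In the last round, $\mathbb EG=Q^\top h$ and $\mathbb E|G-\mathbb EG|_2^2\le1$. In particular, $\mathbb EH=\langle w,\mathbb EG\rangle$. Also $|h_i|/v_i\le m/b_0=4/\delta$, so $\mathbb E\hat\nu=\nu$ and $\operatorname{Var}\hat\nu\le16\nu/\delta^2$. By Chebyshev's inequality, except with probability $3\delta$,

$$|H-\mathbb EH|\le\sqrt{\nu/\delta},\qquad |G-\mathbb EG|_2\le\delta^{-1/2},\qquad \nu\le2\hat\nu+16\delta^{-3}.$$

These inequalities imply (6) for the true $w$. A union bound over the probes and the intervals of Step 1 proves honesty, with no condition on the model or on $\hat q$.

*The preliminary rounds.* Now assume the hypotheses of (a). By Markov's inequality, $|\hat Q-Q|_2\le C$ in all rounds, except with probability $\delta$. Put $\sigma^j_i=\sqrt{p_i/m}+a_j/m$. We show by induction that, at the start of round $j$,

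$$\|\hat p-p\|_{\sigma^{j+1}}\le\Gamma2^{j+1}. \tag{7}$$

This holds for $j=J$ because $a_{J+1}\ge m$.

The schedule satisfies $\Gamma2^{j+1}\le a_j$ and $\Gamma2^{j+1}a_{j+1}=a_j^2$. Hence (7) gives a vector $e\ge0$ with $|e|_2\le1$ and

$$|\hat p_i-p_i|\le a_j\sqrt{p_i/m}+a_j^2/m+a_je_i\le\tfrac12p_i+\tfrac32a_j^2/m+a_je_i.$$

Each of $p_i$ and $\hat p_i$ is therefore at most twice the other plus $3a_j^2/m+2a_je_i$. Using $\sqrt{2a_je_i/m}\le a_j/m+e_i/2$ and $\hat\sigma_i\ge a_j/m$, we obtain

$$\hat\sigma_i\le4(\sigma_i^j+e_i),\qquad \frac{p_i}{m\hat\sigma_i}\le3(\hat\sigma_i+e_i).$$

Consequently,

$$\|\cdot\|_{\sigma^j}\le5\|\cdot\|_{\hat\sigma},\qquad \nu\le|h|_2^2+\sum_i\frac{|h_i|p_i}{b_j\hat\sigma_i}\le1+\frac{3m}{b_j}\le C2^j. \tag{8}$$

Let $j\ge1$. For each probe, except with probability $\delta2^{-j}$,

$$|\langle h,\hat Q(\hat w-w)\rangle|\le|H-\langle h,p\rangle|+|(\hat Q-Q)w|_2\le C2^j.$$

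By (5) and (8), $\|\hat Q\hat w-p\|_{\sigma^j}\le C2^j$. This constant does not depend on $\Gamma$, so we choose $\Gamma$ to exceed it. Clipping and discarding coordinates only reduce the error. This proves (7) for the next round.

*The last round.* By (8) and Markov's inequality, $\hat\nu\le C$ for each probe, except with probability $\delta$. Let $T'$ be in the output and put $d=w'_y-w$. Step 1 sees at least $m/C$ examples of each class, except with probability $\delta$. Then (3) and regularity give $|d|_2\le C/\sqrt m$.

Both $w$ and $w'_y$ satisfy (6), so $|\langle d,G\rangle|\le C$. Since $|G-\hat Q^\top h|_2\le C$, it follows that $|\langle h,\hat Qd\rangle|\le C$ for every probe. By (5) and (8), $\|Qd\|_{\sigma^0}\le C$.

Now $\sigma_i^0\le a_0\sigma_y(X_i)$. Restoring the at most $m$ indices outside $I$ adds a vector of Euclidean norm at most $\sqrt m\,|d|_2\le C$. Thus $d\in C\hat B_y$, where $\hat B_y$ is defined like $B_y$ with $n\,\mathbb E$ replaced by the sum over the sample. Lemma 2 in the Appendix gives $\hat B_y\subset CB_y$, except with probability $\delta$.

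Finally, the columns of $W$ and $T'^{-1}$ sum to one, so the rows of their difference sum to zero. All exceptional events together have probability below $20K^2\delta=0.02$. ∎

*Proof of Theorem 2(b).* Put $\Delta(x)=Dq(x)$, and let $y^*$ be a most likely class at $x$. For $y\ne y^*$, let $\bar\Delta_y$ be $\Delta_y$ clipped to $[-\sigma_y,\sigma_y]$. Choose $\bar\Delta_{y^*}$ so that the coordinates sum to zero.

We have $|\bar\Delta_{y^*}|\le K/\sqrt m$ and $\sigma_{y^*}\ge(Km)^{-1/2}$. Also $|\Delta-\bar\Delta|_2\le2\sum_y(|\Delta_y|-\sigma_y)_+$. Hence

$$|\bar\Delta_y|\le K^{3/2}\sigma_y,\qquad n\,\mathbb E|\Delta-\bar\Delta|_2^2\le4K^2. \tag{9}$$

For a small constant $\xi$ and $\xi'=\xi/(2K^{3/2})$, define

$$W_\pm=\Big(1-\frac{K\xi}m\Big)W+\frac\xi m\mathbf 1\mathbf 1^\top\pm\xi'D,\qquad p^\pm=\Big(1-\frac{K\xi}m\Big)p+\frac\xi m\mathbf 1\pm\xi'\bar\Delta.$$

The matrices $T_\pm=W_\pm^{-1}$ have unit column sums and lie within $C\xi/\sqrt m$ of $T$. For small $\xi$ they are therefore stochastic, with entries at least $1/(2\kappa)$. Their columns are within divergence $C\xi^2/m$ of those of $T$.

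Since $\sigma_y\le p_y/2+3/(2m)$, inequality (9) gives

$$p^\pm_y\ge\frac{p_y}2+\frac\xi{4m},\qquad |p^\pm_y-p_y|\le C\xi\sigma_y.$$

Thus $p^\pm$ are probability vectors, and

$$\mathrm{KL}(p\|p^\pm)\le\sum_y\frac{(p^\pm_y-p_y)^2}{p_y^\pm}\le\frac{C\xi}m.$$

Together with the original law of $X$, these choices define two models. Their recorded labels have probabilities

$$q^\pm=T_\pm p^\pm=q\pm\xi'T_\pm(\bar\Delta-\Delta).$$

By (9), $n\,\mathbb E\,\mathrm{KL}(q\|q^\pm)\le C\xi^2$. For small $\xi$, Lemma 1 puts both transcripts within 0.02 of the original in total variation. An honest set therefore contains both $T_\pm$ with probability at least 0.85, and $W_+-W_-=2\xi'D$. ∎

## 4 Examples and results

### 4.1 Individual performance measures

Accuracy, expected cost and entries of a confusion matrix have the form $\theta=\mathbb EL(X,Y)$, with $0\le L\le1$ after scaling. Put

$$g_y=\mathbb E[L(X,y)q(X)],\qquad \omega=\max_{D\in\mathcal D}\sum_y\langle d_y,g_y\rangle.$$

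**Corollary 1.** *Under the hypotheses of Theorem 2, and with the same probabilities, Protocol B gives an honest interval for $\theta$ of length at most $C(\omega+n^{-1/2})$. Every honest interval has length at least $(\omega-Cn^{-1/2})/C$.*

*Proof.* We have $\theta=\sum_y\langle w_y,g_y\rangle$, and the recorded labels give confidence balls of radius $C/\sqrt n$ for the $g_y$. This proves the upper bound. For the lower bound, apply the construction above to a maximizing $D$. By (9), the two values of $\theta$ differ by

$$2\xi'\sum_y\mathbb E[L(X,y)\bar\Delta_y(X)]\ge2\xi'(\omega-Cn^{-1/2}).\qquad∎$$

Protocol B does not depend on $L$. Labels chosen once are therefore as useful, up to a constant and the $n^{-1/2}$ term, as labels chosen for a particular classifier and measure.

### 4.2 Matching a fully labeled test set

Say that budgets $m_n$ *suffice* at a model if some honest protocols give confidence sets for $T$ of diameter $O(n^{-1/2})$ with probability at least 0.95. The budget $m_n=n$ always suffices.

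Call a model *pinned* if $D=0$ is the only matrix with $\sum_yd_y=0$ such that, for each $y$,

$$\langle d_y,q(X)\rangle=0\quad\text{almost surely on }\{p_y(X)=0\}.$$

**Corollary 2.** *Fix a regular model with all entries of $T$ positive. If it is pinned, $m_n=\lceil\sqrt n\rceil$ suffices and no $m_n=o(\sqrt n)$ does. If it is not pinned, no $m_n=o(n)$ suffices.*

*Proof.* By Theorem 2 with $\hat q=q$, the optimal diameter has the order of the radius of $\mathcal D$. For $D\in\mathcal D$,

$$\big(\mathbb E[\langle d_y,q\rangle^2\mathbf 1\{p_y=0\}]\big)^{1/2}\le1/m+n^{-1/2}.$$

In a pinned model, the sum of the left sides over $y$ is a norm on matrices with $\sum_yd_y=0$. The radius is therefore $O(1/m+n^{-1/2})$. It is at least $1/m$, because each $B_y$ contains the ball of that radius.

Otherwise take a violating $D$ with $|D|_2=1$, and fix any $\Lambda$. If $m=o(n)$, then

$$n\,\mathbb E\big(\Lambda n^{-1/2}|\langle d_y,q\rangle|-\sigma_y\big)_+^2\le\Lambda^2\Pr\big(0<p_y\le\Lambda^2m/n\big)\to0.$$

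Thus $\Lambda n^{-1/2}D\in\mathcal D$ for all large $n$, and $\Lambda$ was arbitrary. ∎

### 4.3 Examples

For two classes ranked by their posterior, Theorem 1 gives the following values. Each condition concerns both classes for noisy positives, and only $p_0$ for clean positives.

| Posterior near zero | Order of $N$ |
|---|---|
| $p_y$ is bounded away from zero | $m$ |
| $\Pr(p_y\le z)\asymp z^a$ | $\min\big(m^2,\ m^{a/(1+a)}n^{1/(1+a)}\big)$ |
| $\Pr(p_y=0)>0$ | $\min(m^2,n)$ |

The middle row holds because an extreme set of probability $t$ has wrong-class mass of order $t^{1+1/a}$. In the last row, the classes may overlap arbitrarily outside the pure regions.

For three classes, let $p(X)$ be uniform on the six permutations of $(0,0.45,0.55)$. Let $T$ have diagonal entries 0.8 and off-diagonal entries 0.1. No input comes close to having a certain class. The minimum-volume criterion of Li et al. (2021) also fails here: the smaller triangle $\{p:\sum_yp_y=1,\ \max_yp_y\le0.55\}$ contains all six points, and $T$ maps its vertices to probability vectors.

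Nevertheless the model is pinned. Each set $\{p_y=0\}$ contains two linearly independent posteriors, so the linear form $p\mapsto\langle d_y,Tp\rangle$ must be a multiple of $p_y$. These forms sum to zero only if all vanish. Hence $O(\sqrt n)$ verified labels match a fully labeled test set.

## 5 Related work

### Evaluation with few labels

Correcting fallible labels with a verified subsample goes back at least to Tenenbein (1970). Hendrycks et al. (2018) use such a sample to estimate $T$. Active testing (Sawade et al. 2010; Kossen et al. 2021) and prediction-powered inference (Angelopoulos et al. 2023; Zrnic and Candès 2024) reduce the variance at the rate $m^{-1/2}$. They do not assume (1), which is the source of our faster rates.

Welinder, Welling, and Perona (2012) save labels through parametric score distributions. Claesen et al. (2015) bound performance curves given an interval for the class prior, which Protocol A supplies. Mansouri, Zilles, and Ben-David (2026) study the label complexity of active positive-unlabeled learning, where the goal is a classifier and queries do not confirm negatives.

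### Estimating proportions without verification

Reading the prior from a pure region is the idea of Elkan and Noto (2008). Patrini et al. (2017) use it for many classes, and Garg et al. (2021) select a top set from the data. Scott, Blanchard, and Handy (2013) and Jain, White, and Radivojac (2016) assume mutual irreducibility. Zhu et al. (2023) replace irreducibility with prior knowledge of a posterior bound. These methods are consistent under their respective assumptions. Our protocols measure the departure from purity instead, and Theorems 1 and 2 give the cost of doing so.

### Techniques

Benchmarking an honest interval at each distribution follows Cai, Low, and Xia (2013). Features serve as instruments for misclassification in Hu (2008). Our probes are barycentric spanners (Awerbuch and Kleinberg 2008), and $H$ is the estimator of Horvitz and Thompson (1952). Doubly exponential schedules are familiar from batched bandits (Perchet et al. 2016). The pinning condition resembles the rigidity conditions for nonnegative factorizations of Krone and Kubjas (2021).

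## 6 Conclusions

We determined how verified and imperfect labels combine in performance evaluation. Verification removes the identifiability assumptions behind corrected performance estimates. In return, the imperfect labels can make $m$ verified labels worth as many as $m^2$.

The results have limits. They rely on class-conditional noise and exact verification. For more than two classes, the lower bound requires positive entries in $T$, and attaining it requires an accurate score for the recorded labels. The constants are conservative, and we have not evaluated the protocols experimentally.

## Appendix

This appendix compares the empirical and population sets used in Theorem 2.

**Lemma 2.** *For each class $y$, $\hat B_y\subset CB_y$ with probability at least $1-\delta$.*

*Proof.* Let $\|\cdot\|$ and $\|\cdot\|'$ be the norms with unit balls $B_y$ and $\hat B_y$. Put $\phi(d,x)=(|\langle d,q(x)\rangle|-\sigma_y(x))_+^2$. Then $\phi(td,x)\ge t^2\phi(d,x)$ for $t\ge1$.

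Fix $d$ with $\|d\|=1$, and let $t>1$. Markov's inequality gives $\Pr(\|d\|'>t)\le t^{-2}$. Apply this to $K$ points of $B_y$ that span the largest volume. Every point of $B_y$ is a combination of them with coefficients in $[-1,1]$. Hence there is a constant $U$ such that $\|\cdot\|'\le U\|\cdot\|$, except with probability $\delta/2$.

Next, $\|d\|'\le1/t$ is possible only if $|td|_2\le m^{-1/2}$. In that case the Euclidean constraint in $B_y$ is slack at $d$, so $n\,\mathbb E\phi(d,X)=1$. The independent variables $\phi(td,X_i)$ then lie in $[0,1]$ and have total mean at least $t^2$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\Pr(\|d\|'\le1/t)\le\Pr\Big(\sum_i\phi(td,X_i)\le1\Big)\le e^{1-t^2/2}.$$

The unit sphere of $\|\cdot\|$ has a net of mesh $1/(2tU)$ with at most $(1+4tU)^K$ points. Choose the constant $t$ so that $(1+4tU)^Ke^{1-t^2/2}\le\delta/2$. Outside an event of total probability $\delta$, every point of the sphere then satisfies

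$$\|d\|'\ge\frac1t-\frac U{2tU}=\frac1{2t}.$$

Thus $\hat B_y\subset2tB_y$. ∎
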